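\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{A Sharp Bias Threshold for Agnostic Learning of a ReLU\\ Using Gradient Descent}
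\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on the square loss is known to learn a single ReLU under Gaussian marginals to error $O(OPT)$ when the bias is bounded by a constant. We determine how large the bias can be. For a unit weight vector and bias $-B$, the approximation factor remains an absolute constant as long as $B^2\le \log\frac1{OPT}-\log\log\frac1{OPT}-O(1)$. An additive constant later, the worst-case error jumps to $\Theta(\sqrt{OPT}/\log\frac1{OPT})$. No polynomial-time correlational statistical query algorithm can move this threshold by a constant factor, and the correlational complexity of reaching $O(OPT)+\eps$ for every bias is $d^{\Theta(\log(1/\eps))}$. The convergence guarantee applies to the last iterate and extends to finite samples and to all isotropic log-concave marginals. It rests on a gap in the landscape: under any log-concave marginal, the loss of every stationary point is either $O(OPT)$ or within $O(OPT)$ of the loss of the zero predictor.
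\end{abstract}

\section{Introduction}

The bias of a ReLU neuron controls how often it fires. A neuron that fires rarely contributes little to the gradient at initialization, so label noise may hide it from gradient descent. In this work we find the point at which this happens.

Let $(\tx,y)\in\R^d\times\R$ be a random example with $\E y^2<\infty$, and put $x=(\tx,1)$. For $w=(\tw,b_w)\in\R^{d+1}$ and $\sigma(z)=\max(z,0)$, define
\[
f_w=\sigma(w^\top x),\qquad L(w)=\tfrac12\E\big[(f_w-y)^2\big],\qquad OPT=\inf_{w\in\R^{d+1}}L(w).
\]
Nothing else is assumed about the labels. We study the iterates $w_{t+1}=w_t-\eta\nabla L(w_t)$.

Awasthi, Tang and Vijayaraghavan~\cite{ATV23} proved that for Gaussian $\tx$, with constant probability over a random start, some iterate is within a constant factor of the best neuron of \emph{moderate} bias. Moderate means bounded by a constant, and the factor that their proof gives for bias $-B$ is exponential in $B^2$. Guo and Vijayaraghavan~\cite{GV25} later obtained a constant factor for every bias with a different algorithm. They also showed that efficient correlational algorithms, a class that includes gradient descent, cannot do so.

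These results describe gradient descent at the two extremes and leave the range between them open. \emph{How moderate does the bias have to be?} In particular, does the approximation factor really deteriorate as the bias grows, and how large can the error become?

\subsection{Our Results}

We show that the factor does not deteriorate at all until a threshold, where it jumps. We compare with an arbitrary neuron $v$ and write
\[
\nu=\sqrt{2L(v)},\qquad p=\Pr[v^\top x\ge0]
\]
for its noise level and its firing probability. The reader may take $v$ to be a minimizer of $L$, so that $\nu^2=2\,OPT$. The threshold is at $\nu\asymp p$.

\begin{theorem}\label{thm:gauss}
There are absolute constants $\eta,c,C>0$ with the following property. Let $\tx\sim\mathcal N(0,I)$, let $v=(\tv,-B)$ with $\tv$ a unit vector and $B\ge0$, and run gradient descent from $w_0=0$.
\begin{enumerate}
\item[(a)] If $\nu\le cp$, then $L(w_t)\le C\,L(v)+\eps$ for all $\eps\in(0,\frac12)$ and all $t\ge\poly(1/p)\log(1/\eps)$.
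\item[(b)] For every $\nu$ and every $t$, we have $L(w_t)\le C\big(\nu^2+p/\log(1/p)\big)$.
\item[(c)] If $B\ge2$, then for every $\nu\ge\sqrt2\,p$ there are labels with noise level $\nu$ for which $L(w_t)\ge c\big(\nu^2+p/\log(1/p)\big)$ for all $t$.
\end{enumerate}
\end{theorem}

To read this as a statement about the bias, let $\ell=\log(1/L(v))$ be large. Gradient descent guarantees a constant factor precisely when $B$ lies outside the window
\[
\ell-\log\ell\pm O(1)\ \le\ B^2\ \le\ 2\ell-3\log\ell\pm O(1).
\]
To the right of the window, the zero predictor is already a constant-factor approximation. At the left end, the loss jumps from $O(\nu^2)$ to $\Theta(\nu/\log(1/\nu))$. Hence the worst-case limiting error over all biases is
\[
\Theta\big(\sqrt{OPT}/\log(1/OPT)\big).
\]
Positive biases are harmless (Remark~\ref{rem:moderate}). Even for bounded bias, the theorem improves on~\cite{ATV23}: it needs no randomness, applies to every late iterate, and takes $O(\log(1/\eps))$ steps in any dimension. Parts (a) and (c) also have versions for small random initialization (Theorem~\ref{thm:formal} and Appendix~\ref{app:random}).

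The window is not an artifact of the step size or the starting point. A \emph{correlational statistical query} (CSQ) algorithm with tolerance $\tau$ sees the labels only by submitting functions $\psi$ with $\E\psi(\tx)^2\le1$ and receiving $\E[y\psi(\tx)]$ up to an adversarial error $\tau$. It may output any function.

\begin{theorem}\label{thm:csq}
Let $\tx\sim\mathcal N(0,I)$.
\begin{enumerate}
\item[(a)] For each $\alpha\in(0,1)$ there is $c_\alpha>0$ such that the following holds for all small enough $\eps$ and all $d\ge\log^3(1/\eps)$. Consider a CSQ algorithm that makes at most $e^{\sqrt d/10}$ queries of tolerance at least $d^{-c_\alpha\log(1/\eps)}$. There is an instance with $L(v)\le\eps$, where $v=(\tv,-B)$, $\tv$ is a unit vector and $B^2=(1+\alpha)\log(1/\eps)$, on which its output has loss $\Omega\big(\eps^{(1+\alpha)/2}/\log^{3/2}(1/\eps)\big)$ with probability at least $2/3$.
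\item[(b)] Let $d\ge2$, $\eps\in(0,\frac12)$ and $\E y^2\le1$. A CSQ algorithm with running time and inverse tolerance $d^{O(\log(1/\eps))}$ finds, with probability at least $0.9$, a neuron $w$ with $L(w)\le C\inf_v L(v)+\eps$. The infimum is over all $\tv$ in the unit ball and all biases.
\end{enumerate}
\end{theorem}

So the threshold $B\approx\sqrt{\log(1/OPT)}$ reached by plain gradient descent is optimal among efficient correlational algorithms, including its leading constant. Its worst-case error is optimal up to logarithmic factors (Remark~\ref{rem:fixedk}).

\subsection{Guarantees Beyond Gaussian Marginals}

For other marginals the threshold is set by linear regression. Let $\chi=\E[yx]$, and write $|\cdot|$ for the Euclidean norm. If $\tx$ is isotropic (mean zero and identity covariance), then $|\chi|^2/2$ is the loss that the best affine predictor saves over the zero predictor. Gradient descent succeeds as soon as this saving exceeds a constant multiple of $OPT$.

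\begin{theorem}[Log-concave marginals]\label{thm:lc}
There are absolute constants $\eta,c,C>0$ with the following property. Let $\tx$ be isotropic and log-concave, and suppose $\chi\ne0$ and $\nu\le c|\chi|$. Then for $0<\eps\le|\chi|^2$, gradient descent from $w_0=0$ satisfies
\[
L(w_t)\le C\,L(v)+\eps\qquad\text{for all }t\ge C\,(|v|/|\chi|)^6\log(2+|v|^2/\eps).
\]
\end{theorem}

The condition is tight up to a constant for every such marginal and every target. Indeed, let $\chi_v=\E[f_vx]$. Since $|\chi-\chi_v|\le\nu$, the theorem applies when $\nu$ is a small multiple of $|\chi_v|$. On the other hand, the labels $y=f_v-\chi_v^\top x$ have $\nu=|\chi_v|$ and $\chi=0$, so gradient descent never leaves the origin. Section~\ref{sec:samples} treats finite samples.

The reason that the constant does not depend on the bias is the following fact.

\begin{theorem}[Gap in the stationary values]\label{thm:gap}
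There is an absolute constant $C$ such that, for every log-concave marginal and all labels, every $w$ with $\nabla L(w)=0$ satisfies
\[
L(w)\le C\cdot OPT\qquad\text{or}\qquad L(w)\ge L(0)-C\cdot OPT.
\]
\end{theorem}

The analysis of~\cite{ATV23} maintains a constant advantage over the zero predictor and loses a polynomial in that advantage. Theorem~\ref{thm:gap} says that an advantage of $C\cdot OPT$ is enough and costs nothing. Appendix~\ref{app:examples} shows that this order is necessary, and that the theorem is false for the $O(1)$-regular marginals of~\cite{ATV23}.

\section{Related Work}

For neurons without bias, Frei, Cao and Gu~\cite{FCG20} proved that gradient descent reaches error $O(\sqrt{OPT})$ on bounded distributions. Error $O(OPT)$ under log-concave and more general marginals was obtained with a convex surrogate in~\cite{DGKKS20,WZDD23}, and with the square loss in~\cite{DKTZ22}. The last paper shows that stationary points with $\ip{w,v}\ge0$ are approximately optimal. This is the closest predecessor of Theorem~\ref{thm:gap}. It relies on a density lower bound near the origin, which gives no information about a rarely firing neuron. For bounded weights and labels, other methods reach error $O(\sqrt{OPT})$ under a second moment assumption~\cite{GGKS23}.

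Vardi, Yehudai and Shamir~\cite{VYS21} analyzed gradient descent with a bias when $OPT=0$, and~\cite{ATV23} treated the agnostic case. We take two ideas from these works: testing the gradient against $w-v$, and using the advantage over the zero predictor as an invariant. Starting at the origin appears in~\cite{FCG20,DKTZ22}.

For arbitrary bias and Gaussian marginals, constant-factor algorithms were given in~\cite{GV25,ZWDD25}, a query algorithm in~\cite{DKM26}, and an approximation scheme by Liu, Wang and Yan~\cite{LWY}. These algorithms leave the correlational model, and inside our window they are more accurate than gradient descent. We know of no earlier guarantee with a bias-independent factor for gradient descent on $L$, or for general log-concave marginals.

The CSQ lower bound of~\cite{GV25} excludes every constant factor at tolerance $d^{-F(\eps)}$, for some $F(\eps)\to\infty$. Theorem~\ref{thm:csq}(a) follows their approach of deleting the low Hermite degrees of a biased ReLU, together with the standard correlation argument~\cite{Szo09,DKKZ20}. What we add is the location of the threshold, the polynomial size of the gap, the order of $F$, and matching upper bounds for all three.

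\section{Preliminaries}

For a random variable $Z$ and an event $S$, we write $\norm Z=(\E Z^2)^{1/2}$ and $\norm Z_S=\norm{Z\one_S}$. Thus $\nu=\norm{y-f_v}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. A log-concave marginal is assumed to have a density. If it is isotropic, then $\E[xx^\top]=I$, and therefore
\[
\norm{u^\top x}=|u|,\qquad \norm{f_w-f_{w'}}\le|w-w'|,\qquad |\E[Zx]|\le\norm Z.
\]
Scaling $y$ scales the whole trajectory, so the normalization of $\tv$ in Theorem~\ref{thm:gauss} only fixes the units.

\paragraph{Gradient and gain.}
Let $S_w=\{w^\top x\ge0\}$ be the active set of $w$, and let $G_w=\E[xx^\top\one_{S_w}]$. As in~\cite{ATV23} we set $\sigma'(0)=1$, so that
\[
\nabla L(w)=\E[(f_w-y)\one_{S_w}x]=G_ww-\E[y\one_{S_w}x].
\]
The convention matters only at the origin, where $\nabla L(0)=-\chi$. The realizable loss is $F(w)=\frac12\norm{f_w-f_v}^2$, with $\nabla F(w)=\E[(f_w-f_v)\one_{S_w}x]$. The \emph{gain} of $w$ is
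\begin{equation}\label{eq:gain}
\Gamma(w)=L(0)-L(w)=\tfrac12\norm{f_w}^2-\ip{\nabla L(w),w},
\end{equation}
and we put $\Lambda(w)=\min\{L(w),\Gamma(w)\}$.

\paragraph{Log-concave distributions.}
We use three standard facts. First, log-concavity is preserved by affine maps, products and conditioning on convex sets. Second, for affine functions $A,A'$ of $\tx$, the map $(s,t)\mapsto\Pr[A\ge s,A'\ge t]$ is log-concave~\cite{Pre73}. Third, an isotropic log-concave density on $\R^2$ is at most $Ce^{-c|z|}$ at every point $z$~\cite{LV07,KLT09}.

\begin{lemma}[Thin slabs]\label{lem:slab}
Let $A,A'$ be affine functions of a log-concave vector with $\norm A=\norm{A'}=1$. Then $\Pr[|A|\le t,\ |A'|\ge r]\le Cte^{-cr}$ for all $t>0$ and $r\ge0$.
\end{lemma}
\begin{proof}
After adjoining independent Gaussian coordinates if necessary, there is an isotropic log-concave $Z\in\R^2$ with $A=m+sZ_1$ and $A'=m'+u^\top Z$, where $s\ge0$ and $m^2+s^2=m'^2+|u|^2=1$. In particular $|A'|\le1+|Z|$. The density of $Z$ is at most $Ce^{-c|z|}e^{-c|z_1|}e^{-c|z_2|}$. So the probability is at most $Ce^{-cr}J$, where $J=\int_{|m+sz|\le t}e^{-c|z|}\,dz$.

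If $t\ge\frac14$ or $s\ge\frac12$, then clearly $J\le Ct$. Otherwise $|m|\ge\frac34$. The domain of integration is then either empty or an interval of length $2t/s$ on which $|z|\ge1/(2s)$, and again $J\le Ct$.
\end{proof}

Let $S$ be a halfspace of positive probability, or the whole space. Applying the lemma with $r=0$ to the conditional law gives an absolute constant $c_0\in(0,1]$ such that every affine $A$ satisfies
\begin{equation}\label{eq:small}
\Pr\big[\,|A|<c_0\,\E[A^2\mid S]^{1/2}\ \big|\ S\,\big]\le\tfrac14 .
\end{equation}
Moreover, for affine $a,\delta$ with $\norm a_S>0$,
\begin{equation}\label{eq:wedge}
\E\big[\delta^2\,\one_{\{|a|\le|\delta|\}}\one_S\big]\le C\,\norm\delta_S^3/\norm a_S .
\end{equation}
To see this for $\delta\neq0$, rescale $a,\delta$ to functions $A,A'$ with conditional second moment one, and put $\theta=\norm\delta_S/\norm a_S$. The left side of \eqref{eq:wedge} is at most
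\[
\norm\delta_S^2\sum_{j\ge0}(j+1)^2\,\Pr\big[|A|\le\theta(j+1),\ |A'|\ge j\ \big|\ S\big]\le C\theta\norm\delta_S^2 .
\]

\section{Analysis of Gradient Descent (Proofs of Theorems~\ref{thm:lc} and~\ref{thm:gap})}

We prove a version of Theorem~\ref{thm:lc} that allows inexact gradients and a random start. Call $w_0$ a \emph{small symmetric initializer} if $w_0$ and $-w_0$ have the same law and $|w_0|\le\eta|\chi|/24$.

\begin{theorem}[Formal version of Theorem~\ref{thm:lc}]\label{thm:formal}
Assume the hypotheses of Theorem~\ref{thm:lc}, and put $\kappa=|v|/|\chi|$. Let $w_{t+1}=w_t-\eta\hat g_t$, where $|\hat g_t-\nabla L(w_t)|\le c\kappa^{-3}\sqrt\eps$. If $w_0=0$, then $|w_t|\le C\kappa^3|v|$ for all $t$, and
\[
L(w_t)\le C\,L(v)+\eps\qquad\text{for all }t\ge C\kappa^6\log(2+|v|^2/\eps).
\]
For a small symmetric initializer, the same holds with probability at least $1/2$.
\end{theorem}

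\paragraph{Obstacles to a bias-independent factor.}
Earlier analyses bound $\ip{\nabla F(w),w-v}$ below by a multiple of $|w-v|^2$. That multiple must vanish with the firing probability. We measure $w-v$ only on the active set of $w$, which is also the only place where noise enters the gradient. The conditional law on that set is log-concave however small the set is, so no factor is lost.

Two difficulties remain. Agreement on the active set must be shown to imply agreement outside it. Also, no smoothness bound for $L$ is available, since noise can concentrate at the kink, and so it is not clear that a step of constant size makes progress. The first lemma settles the first difficulty. Until Section~\ref{sec:progress} the marginal need not be isotropic. Set $\theta_0=c_0/24$.

\begin{lemma}[Agreement extends beyond the active set]\label{lem:extend}
Let $\norm{f_w}>0$ and $\delta=(w'-w)^\top x$. If $\norm\delta_{S_w}\le\theta_0\norm{f_w}$, then
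\[
\norm{f_{w'}-f_w}\le\norm\delta_{S_w\cup S_{w'}}\le C\norm\delta_{S_w}.
\]
\end{lemma}
\begin{proof}
The first inequality holds pointwise. For the second, assume $w'\ne w$ and put $a=w^\top x$, $S=S_w$, $q=\Pr[S]$ and $M=4\,\E[\delta^2\mid S]^{1/2}>0$. The hypothesis says that $6M\le c_0\E[a^2\mid S]^{1/2}$. By \eqref{eq:small} and Markov's inequality,
\[
\Pr[a<6M\mid S]\le\tfrac14,\qquad \Pr[|\delta|\ge M\mid S]\le\tfrac1{16}.
\]
The function
\[
\pi(j)=\Pr[a\ge3(1-j)M,\ \delta\ge jM]
\]
is log-concave on $\R$, with $\pi(-1)\ge q/4$ and $\pi(1)\le q/16$. Hence for $j\ge1$,
\[
\pi(j)\le\pi(1)\big(\pi(1)/\pi(-1)\big)^{(j-1)/2}\le q2^{-j}.
\]
Log-concavity also gives $\Pr[a\ge-2M]\le q^2/\Pr[a\ge2M]\le2q$.

On $S_{w'}\setminus S$ we have $-\delta\le a<0$. If $\delta<2M$ there, then $a\ge-2M$. If $jM\le\delta<(j+1)M$ for an integer $j\ge2$, then $a\ge-(j+1)M\ge3(1-j)M$. Therefore
\[
\norm\delta^2_{S_{w'}\setminus S}\le 4M^2\cdot2q+\sum_{j\ge2}(j+1)^2M^2\,q2^{-j}\le C\norm\delta_S^2.\qedhere
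\]
\end{proof}

\begin{lemma}[Correlation on the active set]\label{lem:corr}
Let $\norm{f_w}>0$ and $\delta=(v-w)^\top x$. Then
\[
\ip{\nabla F(w),w-v}\ge c\,\norm\delta_{S_w}\min\{\norm{f_w-f_v},\norm{f_w}\}.
\]
\end{lemma}
\begin{proof}
Put $a=w^\top x$ and $S=S_w$. The left side is $\E[(f_v-f_w)\delta\one_S]$. On $S$, the product $(f_v-f_w)\delta$ equals $\delta^2$ if $v^\top x\ge0$, and it equals $a|\delta|$ otherwise. So it is always at least $|\delta|\min\{|\delta|,a\}\ge0$.

By \eqref{eq:small}, with conditional probability at least $\frac12$, each of $|\delta|$ and $a$ is at least $c_0$ times its conditional root mean square. Since $\norm a_S=\norm{f_w}$, this gives
\[
\ip{\nabla F(w),w-v}\ge\tfrac12c_0^2\,\norm\delta_S\min\{\norm\delta_S,\norm{f_w}\}.
\]
If $\norm\delta_S>\theta_0\norm{f_w}$ we are done. Otherwise $\norm\delta_S\ge c\norm{f_w-f_v}$ by Lemma~\ref{lem:extend}.
\end{proof}

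These two lemmas give a quantitative form of the gap. When $\norm{f_w}>0$, define
\[
s(w)=\sup_{u\ne0}\frac{\ip{\nabla L(w),u}}{\norm{u^\top x}_{S_w}},\qquad\text{so that}\qquad |\nabla L(w)|^2\ge\lmin(G_w)\,s(w)^2 .
\]

\begin{proposition}[Gap inequality]\label{prop:gap}
There is an absolute constant $C_1$ such that $\Lambda(w)\le C_1\big(s(w)^2+\nu^2\big)$ whenever $\norm{f_w}>0$.
\end{proposition}
\begin{proof}
We may assume $w\ne v$. With $\delta$ as in Lemma~\ref{lem:corr}, Cauchy--Schwarz gives
\[
\ip{\nabla F(w),w-v}=\ip{\nabla L(w),w-v}+\E[(f_v-y)\delta\one_{S_w}]\le(s(w)+\nu)\norm\delta_{S_w}.
\]
So one of $\norm{f_w-f_v}$ and $\norm{f_w}$ is at most $C(s(w)+\nu)$. In the first case, use $L(w)\le\norm{f_w-f_v}^2+\nu^2$. In the second, use $\Gamma(w)\le\frac12\norm{f_w}^2+s(w)\norm{f_w}$, which follows from \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
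If $\norm{f_w}=0$, then $L(w)=L(0)$. Otherwise $s(w)=0$, so $\Lambda(w)\le2C_1L(v)$ for every $v$. Take the infimum over $v$.
\end{proof}

\subsection{Progress with a constant step size}\label{sec:progress}

From now on the marginal is isotropic. The gradient can be tiny when $G_w$ has a small eigenvalue. The next lemma shows that all eigenvalues are then small, so a step also changes the neuron very little. Its exponent $3$ is exactly what is needed to balance the two effects.

\begin{lemma}[Conditioning of the active set]\label{lem:cond}
For every $w$ we have $\lmin(G_w)\ge c\,\lmax(G_w)^3$. If $\Gamma(w)>0$ and $\Gamma(w)\ge6\nu^2$, then also $\lmax(G_w)\ge\Gamma(w)/|v|^2$.
\end{lemma}
\begin{proof}
Let $S=S_w$, and assume $q=\Pr[S]>0$, since otherwise $G_w=0$ and $\Gamma(w)=0$. Take unit eigenvectors $u,u'$ for $\lmin,\lmax$, and put $m=\sqrt{\lmin/q}$ and $m'=\sqrt{\lmax/q}$. Conditionally on $S$, each of the events $|u^\top x|\le2m$ and $|u'^\top x|\ge c_0m'$ has probability at least $\frac34$. Lemma~\ref{lem:slab}, applied to the unconditioned law, gives
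\[
\frac q2\le Cme^{-cm'}\le\frac{Cm}{m'^3}=Cq\sqrt{\frac{\lmin}{\lmax^3}} .
\]
For the second claim, $f_w$ vanishes outside $S$, so $\Gamma(w)\le\frac12\norm y_S^2$. Hence
\[
(v^\top G_wv)^{1/2}\ge\norm{f_v}_S\ge\sqrt{2\Gamma(w)}-\nu\ge\sqrt{\Gamma(w)}.\qedhere
\]
\end{proof}

\begin{lemma}[Error from the kink]\label{lem:kink}
Let $\delta=\Delta^\top x$ and $R=f_{w+\Delta}-f_w-\delta\one_{S_w}$. Then
\[
L(w+\Delta)\le L(w)+\ip{\nabla L(w),\Delta}+\tfrac12|\Delta|^2+\nu\norm R ,
\]
and the following bounds hold.
\begin{enumerate}
\item[(i)] $\norm R\le|\Delta|$.
\item[(ii)] If $w\neq0$, then $\norm R^2\le C|\Delta|^3/|w|$.
\item[(iii)] If $\norm{f_w}>0$ and $\norm\delta_{S_w}\le\theta_0\norm{f_w}$, then $\norm R^2\le C\norm\delta_{S_w}^3/\norm{f_w}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $a=w^\top x$, $a'=a+\delta$, $S=S_w$ and $S'=S_{w+\Delta}$. Outside the symmetric difference of $S$ and $S'$ we have $R=0$. On it, $R=|a'|$ and $|a|+|a'|=|\delta|$.

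The function $\frac12\sigma^2$ has $1$-Lipschitz derivative $\sigma$. Hence
\[
\tfrac12(\sigma(a')-y)^2\le\tfrac12(\sigma(a)-y)^2+(\sigma(a)-y)\one_S\,\delta+\tfrac12\delta^2-yR .
\]
Since $f_vR\ge0$, we have $-\E[yR]\le\E[(f_v-y)R]\le\nu\norm R$. This proves the inequality for $L$.

Bound (i) follows from $0\le R\le|\delta|$, and (ii) is \eqref{eq:wedge} on the whole space. For (iii), apply \eqref{eq:wedge} to $a$ on $S$ and to $a'$ on $S'$:
\[
\norm R^2\le C\norm\delta_S^3/\norm{f_w}+C\norm\delta_{S'}^3/\norm{f_{w+\Delta}} .
\]
Here $\norm{f_{w+\Delta}}\ge\norm{f_w}-\norm\delta_S\ge\frac12\norm{f_w}$, and $\norm\delta_{S'}\le C\norm\delta_S$ by Lemma~\ref{lem:extend}.
\end{proof}

Write $g=\nabla L(w)$, and take $\Delta=-\eta\hat g$ with $|\hat g-g|\le\frac12|g|$ and $\eta\le\frac19$. Then $|\Delta|\le\frac32\eta|g|$, and Lemma~\ref{lem:kink} becomes
\begin{equation}\label{eq:step}
L(w-\eta\hat g)\le L(w)-\tfrac38\eta|g|^2+\nu\norm R .
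\end{equation}
Let $K=\max\{2C_1,6\}$. In the next two lemmas the constants do not depend on $\eta$, and we choose $\eta\le\theta_0$ small enough for both. After that, $\eta$ is a fixed absolute constant.

\begin{lemma}[Descent inside the gap]\label{lem:descent}
Suppose $\Lambda(w)>0$ and $\Lambda(w)\ge K\nu^2$. Then $|g|^2\ge c\,(\Gamma(w)/|v|^2)^3\Lambda(w)$. Moreover, if $|\hat g-g|\le\frac12|g|$, then $L(w-\eta\hat g)\le L(w)-\frac14\eta|g|^2$.
\end{lemma}
\begin{proof}
Write $\Lambda=\Lambda(w)$ and $\lambda=\lmax(G_w)\le1$. Since $\Gamma(w)>0$, we have $\norm{f_w}>0$. Proposition~\ref{prop:gap} gives $s(w)^2\ge\Lambda/(2C_1)$, so by Lemma~\ref{lem:cond},
\begin{equation}\label{eq:glow}
|g|^2\ge c\lambda^3\Lambda\ge c\,(\Gamma(w)/|v|^2)^3\Lambda .
\end{equation}
We claim that $\norm R^2\le C\eta^3|g|^4/\Lambda$. If $|g||w|\ge\Lambda/2$, this follows from Lemma~\ref{lem:kink}(ii).

Suppose instead that $|g||w|<\Lambda/2$. Then \eqref{eq:gain} gives $\norm{f_w}^2\ge\Lambda$. Since $|w|\ge\norm{f_w}$, we get $|g|\le\frac12\norm{f_w}$. Thus $\norm\delta_{S_w}\le\sqrt\lambda\,|\Delta|\le\theta_0\norm{f_w}$, and Lemma~\ref{lem:kink}(iii) and \eqref{eq:glow} give
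\[
\norm R^2\le C\eta^3\lambda^{3/2}|g|^3/\sqrt\Lambda\le C\eta^3|g|^4/\Lambda .
\]
This proves the claim. As $\nu^2\le\Lambda$, it follows that $\nu\norm R\le C\eta^{3/2}|g|^2\le\frac18\eta|g|^2$. Now apply \eqref{eq:step}.
\end{proof}

The next lemma needs no assumption on the noise. We will use it above the threshold.

\begin{lemma}[Never much worse than zero]\label{lem:safe}
Exact gradient descent from $w_0=0$ satisfies $L(w_t)\le16L(0)$ for all $t$.
\end{lemma}
\begin{proof}
Use \eqref{eq:step} with the comparison neuron $v=0$, for which $\nu=\norm y$. Suppose $\norm{f_w}>2\norm y$. Then $|g||w|\ge\ip{g,w}=\E[(f_w-y)f_w]\ge\nu^2$. Lemma~\ref{lem:kink}(ii) gives $\nu^2\norm R^2\le C\eta^3|g|^4$, so the step does not increase the loss.

Otherwise $\norm{f_w-y}\le3\norm y$. Since $|g|\le\norm{f_w-y}$, the next residual has norm at most $3(1+\eta)\norm y\le4\norm y$. The lemma follows by induction.
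\end{proof}

\subsection{Proof of Theorem~\ref{thm:formal}}

We first show convergence from any point whose gain exceeds the noise.

\begin{proposition}[Convergence from a weak start]\label{prop:warm}
Let $\eps>0$ and $\Lambda_*=\max\{K\nu^2,\eps\}$, and suppose $\Gamma(w_0)\ge\gamma\ge4\Lambda_*$. Let $w_{t+1}=w_t-\eta\hat g_t$, where $|\hat g_t-\nabla L(w_t)|\le\tau:=c(\gamma/|v|^2)^{3/2}\sqrt\eps$. Then $|w_t|\le C|v|(|v|^2/\gamma)^{3/2}$ for all $t$, and
\[
L(w_t)\le2\Lambda_*\qquad\text{for all }t\ge C(|v|^2/\gamma)^3\log(2+|v|^2/\eps).
\]
\end{proposition}
\begin{proof}
From $\gamma\le L(0)\le|v|^2+\nu^2$ and $\nu^2\le\gamma/24$, we get $\gamma\le L(0)\le2|v|^2$. We show by induction that
\[
\text{(A)}\quad\Gamma(w_t)\ge\gamma/2,\qquad\qquad\text{(B)}\quad L(w_{t+1})\le\max\{L(w_t),2\Lambda_*\}.
\]
If (B) holds before time $t$, then $\Gamma(w_t)\ge\min\{\gamma,L(0)-2\Lambda_*\}\ge\gamma/2$, which is (A). To prove (B) at time $t$, consider two cases.

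If $L(w_t)>\Lambda_*$, then $\Lambda(w_t)\ge\Lambda_*$. The first part of Lemma~\ref{lem:descent} shows that $|\nabla L(w_t)|\ge2\tau$. The second part then gives
\begin{equation}\label{eq:rate}
L(w_{t+1})\le L(w_t)-\rho\Lambda(w_t),\qquad\text{where }\rho=c(\gamma/|v|^2)^3\le\tfrac12 .
\end{equation}
If $L(w_t)\le\Lambda_*$, then $|\nabla L(w_t)|$ and $\tau$ are both at most $\sqrt{2\Lambda_*}$. Hence $L(w_{t+1})\le(1+2\eta)^2\Lambda_*\le2\Lambda_*$. This completes the induction.

Inequality \eqref{eq:rate} applies until the loss first falls to $\Lambda_*$. While $\Gamma\le L$, each step multiplies $\Gamma$ by at least $1+\rho$. Afterwards, each step multiplies $L$ by at most $1-\rho$. Both phases end within $C\rho^{-1}\log(2+|v|^2/\eps)$ steps, and from then on (B) keeps the loss at most $2\Lambda_*$.

Finally, (A) implies $\norm{f_{w_t}}\le2\norm y\le4|v|$. By Lemma~\ref{lem:cond},
\[
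|w_t|^2\le\norm{f_{w_t}}^2/\lmin(G_{w_t})\le C|v|^2(|v|^2/\gamma)^3 .\qedhere
\]
\end{proof}

To deduce Theorem~\ref{thm:formal}, note that $|\chi|\le|v|+\nu$, so $\kappa\ge\frac12$. The gradient errors are therefore at most $|\chi|/6$ if $c$ is small. Lemma~\ref{lem:init} below gives $\Gamma(w_1)\ge\gamma:=\eta|\chi|^2/72$, with probability at least $\frac12$ in the random case. The assumption $\nu\le c|\chi|$ ensures that $\gamma\ge4K\nu^2$. Now apply Proposition~\ref{prop:warm} from $w_1$, with $\eta\eps/288\le\gamma/4$ in place of $\eps$. \qed

\section{Initialization}

A single step already achieves a constant fraction of the gain of linear regression.

\begin{lemma}\label{lem:init}
Suppose $\nu\le|\chi|/36$, and let $w_1=w_0-\eta\hat g$ with $|\hat g-\nabla L(w_0)|\le|\chi|/6$. If $w_0=0$, then $\Gamma(w_1)\ge\eta|\chi|^2/72$. For a small symmetric initializer, the same holds with probability at least $1/2$.
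\end{lemma}
\begin{proof}
For $w\ne0$ we have $\E[y\one_{S_w}x]+\E[y\one_{S_{-w}}x]=\chi$, while $\E[y\one_{S_0}x]=\chi$. So $|\E[y\one_{S_{w_0}}x]|\ge|\chi|/2$ holds at $w_0=0$, and it holds with probability at least $\frac12$ for a symmetric $w_0$. On this event, $g=\nabla L(w_0)$ satisfies
\[
|g|\ge|\chi|/2-|w_0|\ge|\chi|/3\ge12\nu .
\]
By \eqref{eq:step} and Lemma~\ref{lem:kink}(i), the step decreases the loss by at least $\frac14\eta|g|^2$. By \eqref{eq:gain}, $\Gamma(w_0)\ge-|g||w_0|\ge-\frac18\eta|g|^2$. Thus $\Gamma(w_1)\ge\frac18\eta|g|^2\ge\eta|\chi|^2/72$.
\end{proof}

\section{The Threshold for Gaussian Marginals (Proof of Theorem~\ref{thm:gauss})}\label{sec:gauss}

Let $z=\tv^\top\tx$, and let $\varphi$ be the standard Gaussian density. Integration by parts gives $\E[f_v\tx]=p\tv$. For $j=0,1,2$ we have $\E[(z-B)^j\one_{\{z\ge B\}}]=\varphi(B)\int_0^\infty s^je^{-Bs-s^2/2}\,ds$, and so
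\begin{equation}\label{eq:mills}
p\asymp\frac{\varphi(B)}{1+B},\qquad \norm{f_v}^2\asymp\frac{\varphi(B)}{(1+B)^3}\asymp\frac p{\log(1/p)} .
\end{equation}
Also $B\,\E f_v\le\E[zf_v]=p$.

\paragraph{Part (a).}
We have $|\chi|\ge p-\nu\ge p/2$ and $|v|^2=1+B^2\le C\log(1/p)$. Apply Theorem~\ref{thm:lc} with accuracy $\min\{\eps,p^2/4\}$.

\paragraph{Part (b).}
Combine Lemma~\ref{lem:safe} with $L(0)\le\nu^2+\norm{f_v}^2$ and \eqref{eq:mills}.

\paragraph{Part (c).}
Let $\xi$ be independent of $\tx$, with mean zero and variance $\nu^2-2p^2$, and set
\begin{equation}\label{eq:bad}
y=\sigma(z-B)+2p\,\sigma(-z)+\xi .
\end{equation}
Then $\norm{y-f_v}=\nu$ and $\E[yz]=p-p=0$. So $\chi=(0,m)$, where $m=\E y$ satisfies
\[
0<m\le\big(1/B+\sqrt{2/\pi}\big)p\le1.3\,p .
\]
At a point $w=(0,b)$ with $b\ge0$, the neuron is always active and $\nabla L(w)=w-\chi$. Hence $w_t=(1-(1-\eta)^t)\chi$, and every $f_{w_t}$ is a constant function. The three terms of \eqref{eq:bad} are orthogonal, so
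\[
2L(w_t)\ge\Var(y)=\norm{f_v}^2+\nu^2-m^2\ge\norm{f_v}^2+\nu^2/8 .
\]
With \eqref{eq:mills}, this finishes the proof. \qed

\medskip
When $\nu=\sqrt2p$, the labels \eqref{eq:bad} are nonnegative, so clipping them at zero does not help.

\begin{remark}\label{rem:moderate}
If $b_v\ge-|\tv|$, then $p\ge c$. From $\E[f_v\tx]=p\tv$ and $\E f_v\ge b_v$, we get $|\chi_v|\ge c|v|$. So either Theorem~\ref{thm:lc} applies with $|v|/|\chi|=O(1)$, or $\nu\ge c|v|$ and Lemma~\ref{lem:safe} gives $L(w_t)=O(\nu^2)$. In both cases the approximation factor is an absolute constant.
\end{remark}

\section{Correlational Algorithms (Proof of Theorem~\ref{thm:csq})}

For a function $f$ on Gaussian space, let $f_{\le k}$ be its projection onto polynomials of degree at most $k$, and let $f_{>k}=f-f_{\le k}$. We include the standard correlation argument for completeness.

\begin{lemma}\label{lem:csq}
Let $f(z)=\sigma(z-B)$ with $B\ge0$. Let $d$ be large and $1\le k\le d^{1/3}$. Consider a CSQ algorithm making at most $e^{\sqrt d/10}$ queries of tolerance $\tau\ge d^{-(k+1)/8}$. There is a unit vector $\tv$ such that, on the labels $y=f_{>k}(\tv^\top\tx)$, its output has loss at least $\frac14\norm{f_{>k}}^2$ with probability at least $2/3$.
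\end{lemma}
\begin{proof}
Two random unit vectors have inner product larger than $d^{-1/4}$ in absolute value with probability at most $2e^{-\sqrt d/2}$. So there are $N=\lfloor e^{\sqrt d/5}\rfloor$ unit vectors $u_i$ with $|\ip{u_i,u_j}|\le d^{-1/4}$ for $i\ne j$. Let $y_i=f_{>k}(u_i^\top\tx)$ and $V=\norm{f_{>k}}^2\le\frac12$. The Hermite expansion gives $|\E[y_iy_j]|\le Vd^{-(k+1)/4}$ for $i\neq j$.

Suppose $\norm\psi\le1$ and $|\E[\psi y_i]|>t$ for $n$ indices $i$. Summing these $y_i$ with the matching signs gives $n^2t^2\le V(n+n^2d^{-(k+1)/4})$. Thus $n\le2V/t^2$ whenever $t^2\ge2Vd^{-(k+1)/4}$.

Let the oracle answer $0$ whenever this is allowed. Fix the algorithm's random bits, and let $H$ be its output when all answers are $0$. Taking $t=\tau$, each query in this run is inconsistent with at most $d^{(k+1)/4}$ indices. Taking $t=\sqrt{V/2}$, all but four indices satisfy $|\E[Hy_i]|\le\norm H\sqrt{V/2}$, and hence $\norm{H-y_i}^2\ge V/2$. The total number of exceptional indices is at most $e^{\sqrt d/10}d^{(k+1)/4}+4\le N/3$. Averaging over $i$ and the random bits proves the lemma.
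\end{proof}

\paragraph{Part (a).}
On these labels, the neuron $v=(\tv,-B)$ has $\nu=\norm{f_{\le k}}$. Let $\He_j$ be the probabilists' Hermite polynomials. By integration by parts, the coefficients of $f$ in the orthonormal basis $\He_j/\sqrt{j!}$ are
\begin{equation}\label{eq:hermite}
\hat f_0=\E f,\qquad\hat f_1=p,\qquad\hat f_j=\varphi(B)\He_{j-2}(B)/\sqrt{j!}\quad(j\ge2).
\end{equation}
For $B\ge1$, the first two are at most $\varphi(B)$. Mehler's formula states that
\[
\sum_{j\ge0}r^j\He_j(B)^2/j!=(1-r^2)^{-1/2}e^{rB^2/(1+r)}\qquad(0<r<1).
\]
So for $0<r\le\frac12$,
\[
\nu^2\le\varphi(B)^2\Big(2+r^{-k}(1-r^2)^{-1/2}e^{rB^2/(1+r)}\Big)\le r^{-k}e^{-B^2/(1+r)} .
\]
Now put $\ell=\log(1/\eps)$, $B^2=(1+\alpha)\ell$, $r=\alpha/2$ and $k=\lfloor\alpha\ell/(3\log(2/\alpha))\rfloor$. For small $\eps$ we have $1\le k\le\ell\le d^{1/3}$. Also $r^{-k}\le e^{\alpha\ell/3}$ and $B^2/(1+r)\ge(1+\alpha/3)\ell$, so $\nu^2\le\eps$. By \eqref{eq:mills},
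\[
\norm{f_{>k}}^2=\norm f^2-\nu^2\ge c\,\eps^{(1+\alpha)/2}\ell^{-3/2}.
\]
Lemma~\ref{lem:csq} gives the claim with $c_\alpha=\alpha/(24\log(2/\alpha))$.

\paragraph{Part (b).}
We use Theorem 1.1 of~\cite{GV25}. For Gaussian marginals, it gives a $\poly(d,1/\eps)$-time algorithm that uses samples and, with probability $0.9$, returns a neuron of loss at most $C\inf_{|\tv|\le1}L(v)+\eps$, with no restriction on the bias. We run it on synthetic data only.

Let $k=\lceil C'\log(1/\eps)\rceil$ for a large constant $C'$. Query the at most $(d+1)^k$ Hermite coefficients of $y$ of degree at most $k$, obtaining a polynomial $Y$ with $\norm{Y-y_{\le k}}^2\le\eps$. Run the algorithm of~\cite{GV25} on simulated examples $(\tx,Y(\tx))$, and call its output $u$.

Form three candidates: the origin, and the results of $\poly(1/\eps)$ steps of gradient descent on $L$ from $0$ and from $u$. Each gradient costs $d+1$ queries, since $G_w$ is known. Discard any candidate with $\norm{f_w}>2$, which is worse than the origin. Estimate the gain of each remaining candidate to within $\eps$, and return the best. It suffices to show that, for a given $v$ with $|\tv|\le1$, some candidate has loss $O(\nu^2+\eps)$, and then to rescale $\eps$.

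If $\norm{f_v}^2\le C'(\nu^2+\eps)$, the origin works. Assume otherwise, so that in particular $\norm{f_v}\le2$. If $b_v\ge-|\tv|$, then $|\chi|\asymp\norm{f_v}\asymp|v|$ by Remark~\ref{rem:moderate}, and the run from $0$ works by Theorem~\ref{thm:formal}.

In the remaining case, $B=-b_v/|\tv|>1$. Since $\norm{f_v}^2\ge\eps$, \eqref{eq:mills} gives $|v|^2\le1+B^2\le C\log(1/\eps)$. Differentiating the Hermite expansion in $\tx$,
\[
\norm{(f_v)_{>k}}^2\le\frac{\E|\nabla_{\tx}f_v|^2}k=\frac{|\tv|^2p}k\le\frac{CB^2}k\norm{f_v}^2 .
\]
Hence $\norm{Y-f_v}\le\sqrt\eps+\nu+\norm{(f_v)_{>k}}\le C\norm{f_v}/\sqrt{C'}$. For large $C'$, the guarantee of~\cite{GV25} and the triangle inequality give $\norm{f_u-y}\le\frac14\norm{f_v}$, while $\norm y\ge\frac34\norm{f_v}$. Thus $\Gamma(u)\ge\frac14\norm{f_v}^2$, and the run from $u$ works by Proposition~\ref{prop:warm}. \qed

\begin{remark}\label{rem:fixedk}
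For fixed $k\ge1$ and large $B$, \eqref{eq:hermite} gives $p\le\nu\le C_k\,pB^{k-1}$. Lemma~\ref{lem:csq} then forces loss $\Omega_k\big(\nu/\log^{(k+1)/2}(1/\nu)\big)$ at tolerance $d^{-(k+1)/8}$. So a polynomial-time CSQ algorithm can improve on the worst-case error of gradient descent by at most a polylogarithmic factor.
\end{remark}

\section{Gradient Descent with Finite Samples}\label{sec:samples}

Let $\widehat L(w)=\frac1{2n}\sum_{i=1}^n(\sigma(w^\top x^{(i)})-y^{(i)})^2$ be the loss on $n$ independent examples. The same examples are used at every step, and the labels need not be bounded.

\begin{theorem}
Assume the hypotheses of Theorem~\ref{thm:lc}, let $\beta\in(0,1)$, and let $n\ge\poly(d,|v|^2/\eps,1/\beta)$. With probability at least $1-\beta$, the iterates $w_{t+1}=w_t-\eta\nabla\widehat L(w_t)$ from $w_0=0$ satisfy the conclusion of Theorem~\ref{thm:lc}.
\end{theorem}
\begin{proof}
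Write $\E_n$ for the empirical mean and $\omega=d\log n/n$. Let $h(x,y)$ satisfy $\E|h|^{3/2}\le1$, and split it at $|h|=M$. The bounded part has second moment at most $M^{1/2}$, and the rest has first absolute moment at most $M^{-1/2}$. Halfspaces induce at most $(n+1)^{d+1}$ patterns on the sample. Symmetrization and Massart's lemma~\cite{SB14} therefore give
\[
\E\sup_w\big|(\E_n-\E)[h\one_{S_w}]\big|\le CM^{1/4}\omega^{1/2}+2M^{-1/2}\le C\omega^{1/3},
\]
where we chose $M=\omega^{-2/3}$.

Apply this to the functions $x_ix_j$ and $yx_j$. The coordinates have bounded sixth moments, so by H\"older's inequality these functions have $L^{3/2}$ norms at most $C$ and $C\norm y$. By Markov's inequality, with probability at least $1-\beta$,
\[
|\nabla\widehat L(w)-\nabla L(w)|\le C\beta^{-1}d^2\omega^{1/3}\big(|w|+\norm y\big)\qquad\text{for all }w.
\]
We have $\norm y\le C|v|$ and $\kappa^2\le|v|^2/\eps$. So for $n$ as stated, the error is at most $c\kappa^{-3}\sqrt\eps$ on the ball $|w|\le C\kappa^3|v|$. The proof of the bound on $|w_t|$ in Theorem~\ref{thm:formal} uses only the accuracy of the gradients before time $t$. By induction the iterates stay in this ball, and Theorem~\ref{thm:formal} applies.
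\end{proof}

\section{Conclusion}

Under log-concave marginals, gradient descent learns a ReLU of any bias to a universal constant factor as soon as the linear part of the target stands out from the noise. For Gaussian marginals this gives a sharp threshold at bias about $-\sqrt{\log(1/OPT)}$, which efficient correlational algorithms cannot move by a constant factor. We have not optimized the number of steps or samples, and our constant $c$ depends on the fixed step size. It would be interesting to know whether networks with several neurons have a similar gap in their stationary values.

\appendix

\section{Limits of the Gap Theorem}\label{app:examples}

\paragraph{A gain of order $OPT$ is necessary.}
Let $d=1$, $\tx=z\sim\mathcal N(0,1)$, and $y=\sigma(z)+s\,\sigma(-z)$ for a small $s>0$. The neuron $w=(-s,0)$ fits $y$ exactly on its active set, so it is stationary. Its loss is $\frac14$, and its gain is $s^2/4=L((1,0))\ge OPT$.

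\paragraph{Regularity is not enough.}
Let $d=1$, let $r$ be large, and put $q=r^{-4}$. Draw $z$ uniformly from $[r,r+q]$ with probability $q$, uniformly from $[r+1,r+1+q]$ with probability $q$, and from $\mathcal N(0,1)$ otherwise. This law has bounded density, bounded fourth moment and second moment $\Theta(1)$. Its Gaussian part supplies the spread condition of~\cite{ATV23}, and their condition on two-dimensional projections is vacuous. So it is $O(1)$-regular.

Let $f_v=\sigma(z-r+1)$ and $f_w=\sigma(4(z-r)-2)$. Set $y=f_w$ on $S_w$ and $y=f_v$ elsewhere. Then $\nabla L(w)=0$. On the two intervals, $f_v$ is $1+O(q)$ and $2+O(q)$, while $f_w$ is $0$ and $2+O(q)$. The Gaussian part contributes only $e^{-\Omega(r^2)}$ to each loss. Therefore
\[
OPT=O(q^3),\qquad L(w)=(\tfrac12+o(1))\,q,\qquad L(0)=(\tfrac52+o(1))\,q,
\]
and both alternatives of Theorem~\ref{thm:gap} fail as $r\to\infty$.

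\section{Failure from Random Initialization}\label{app:random}

\begin{proposition}
Take the labels \eqref{eq:bad}, and fix $0<\rho\le\eta m/24$. Let $w_0=(\rho u,0)$ with $u$ uniform on the unit sphere. With probability tending to $1$ as $d\to\infty$, gradient descent has $L(w_t)\ge\frac14\Var(y)$ for all $t$.
\end{proposition}
\begin{proof}
Let $e$ be the unit vector along the component of $u$ orthogonal to $\tv$. The iterates stay in the span of $(\tv,0)$, $(e,0)$ and $(0,1)$. In these three coordinates, the map $\Psi(w)=w-\eta\nabla L(w)$ does not depend on $d$, and it is continuous away from the origin. Recall that $\chi=(0,m)$, and note that $h=y-m$ satisfies $\E[hx]=0$.

We first show that $\chi$ is attracting. Let $r=|w-\chi|$. Outside $S_w$ we have $|(w-\chi)^\top x|>m$, so $\Pr[S_w^c]\le C(r/m)^8$. Also
\[
\nabla L(w)=w-\chi+\E\big[\big(h-(w-\chi)^\top x\big)\one_{S_w^c}\,x\big].
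\]
By H\"older's inequality, the last term has norm at most $C(\norm h+r)\Pr[S_w^c]^{1/4}=o(r)$ as $r\to0$. Since $L(\chi)=\frac12\Var(y)$, there is an open ball $U$ around $\chi$ such that $\Psi(U)\subset U$ and $L>\frac14\Var(y)$ on $U$.

Next consider the orbit of $(\rho e,0)$. On the plane $\tw\perp\tv$, the prediction $f_w$ is independent of $y$, so $L(w)\ge\frac12\Var(y)$. There we also have $\E[h\one_{S_w}x]=0$. Hence the plane is invariant, and
\[
\Psi(w)-\chi=(I-\eta G_w)(w-\chi).
\]
If $b_w\ge0$, then $S_w$ contains a halfspace through the origin, so $\lmin(G_w)\ge\frac12-\frac1{\sqrt{2\pi}}>\frac1{10}$. After one step, the distance to $\chi$ is at most $(1-\eta/10)\,m\sqrt{1+\eta^2/576}<m$, so the bias is positive. By induction it stays positive, and the orbit converges to $\chi$ without meeting the origin. In particular, it enters $U$ after finitely many steps.

By continuity, every orbit that starts close enough to $(\rho e,0)$ also enters $U$, and has loss at least $\frac14\Var(y)$ until then. Finally, $|u-e|\to0$ in probability as $d\to\infty$.
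\end{proof}

\end{document}
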